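# Heteroscedasticity Identifies Nonlinear Causal Graphs under Hidden Confounding and Invalid Instruments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unmeasured confounders make it hard to learn a directed acyclic graph (DAG) from observational data, and the available instruments are often invalid. Zou, Li and Lin (2026) showed that heteroscedasticity can replace valid instruments if the structural equations are linear and the $p$ error variances respond to the instruments in linearly independent ways. This requires at least $p$ instruments. We relax both restrictions. When the errors are as smooth as a Gaussian convolution and not band-limited, we identify the DAG and its mechanisms nonparametrically. The mechanisms may be Lipschitz, polynomial or additive, and the instruments may modify them by bounded amounts. The rank condition is replaced by a local condition that compares two variances only across a linear edge with no parallel path. Apart from one exact cancellation, this condition is also necessary. Two instruments can suffice for any $p$, and one binary instrument can suffice when no such edge exists or when higher cumulants vary. For linear models, these conclusions need no smoothness assumption.

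## 1 Introduction

Causal discovery seeks the graph of direct effects among a set of variables. In observational studies, common causes are usually missing from the data, so an association does not by itself reveal the existence or the direction of an effect.

Instrumental variables (IVs) are a standard remedy, but a candidate instrument may act on many variables at once. Pleiotropic variants in genetic studies are a familiar example. An invalid instrument can still be informative if it changes the error variances. In gene regulation, however, effects often saturate or interact, and only a few variants may influence variances. We therefore ask whether heteroscedasticity identifies a nonlinear system, and how much of it is needed.

### 1.1 Related work

Rigobon (2003) and Lewbel (2012) used heteroscedasticity to identify linear simultaneous equations. Our starting point is Theorem 1 of Zou, Li and Lin (2026). It identifies a linear DAG with errors $\varepsilon_1,\dots,\varepsilon_p$ and invalid instruments $X$ when $\operatorname{cov}(X,\varepsilon_i\varepsilon_j)=0$ for $i\ne j$ and the vectors $\operatorname{cov}(X,\varepsilon_i^2)$ are linearly independent. That paper leaves open nonlinear relations among the primary variables and the use of higher moments.

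In related linear models, linear independence is known to be more than is needed. Rothenhäusler et al. (2015) allow cycles and hidden variables under shift interventions. They prove identification exactly when no two variance changes are proportional. Milunovich (2026) collects the corresponding econometric results for uncorrelated shocks. These criteria compare every pair of variables and rely on linearity.

For nonlinear models, Montagna (2025) and Montagna and Locatello (2026) recover the graph from two auxiliary environments, with independent noises and invariant mechanisms. Among results that permit confounding, Li, Shen and Pan (2024) assume Gaussian errors and sublinear mechanisms, which excludes linear effects. Ashman et al. (2023) allow confounding only between nonadjacent variables.

The closest precedent for our proof strategy is Rothenhäusler, Ernest and Bühlmann (2018). For additive mechanisms with independent Gaussian errors, they show that the standardized residual maps of equivalent models differ by a constant rotation. Kivva et al. (2022) obtain an affine reduction for piecewise affine images of Gaussian mixtures. We need such a reduction for dependent non-Gaussian errors and mechanisms with interactions.

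### 1.2 Our contributions

First, we extend the identification theorem of Zou, Li and Lin to nonparametric mechanisms, keeping their orthogonality assumption. Linear and nonlinear edges may be mixed freely, every pair of variables may be confounded, and faithfulness is not assumed. The main step shows that equivalent models have linearly related residual maps, even when their causal orders differ. It requires four regularity conditions, and we show that none can be dropped.

Second, we replace their rank condition by one that is sufficient and, outside an explicit cancellation, necessary. For linear models, the result contains their theorem and is strictly stronger. Our condition is also weaker than pairwise nonproportionality.

Third, we show how higher cumulants resolve the cases that variances leave undetermined. We also give a consistent estimator over compact nonparametric classes.

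### 1.3 Organization

Section 2 describes the model, Section 3 develops the identification theory, Section 4 treats estimation, and Section 5 discusses limitations. Proofs appear in the Supplement.

For a vector $y$, we write $y_I$ for the subvector indexed by $I$ and $y_{-i}$ for the vector without coordinate $i$. The standard basis vectors are $e_i$, and $\mathrm i$ is the imaginary unit. Primes mark a competing model. Positive constants $c,C$ may change between occurrences.

## 2 Causal graphical model

We observe primary variables $Y\in\mathbb R^p$ and auxiliary variables $X\in\mathbb R^q$, where $\operatorname{var}(X)$ is finite and invertible. The structural equations are

$$
Y_j=f_j(Y,X)+\varepsilon_j,\qquad j=1,\dots,p. \tag{1}
$$

Each $f_j(y,x)$ is Borel measurable and continuous in $y$, and $\mathbb E\{(1+\|X\|)\|\varepsilon\|^2\}<\infty$. Statements involving $x$ are understood to hold on a set of probability one under the law of $X$. The *residual map* is $F(y,x)=y-f(y,x)$, so that $\varepsilon=F(Y,X)$.

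The graph $\mathcal G$ has an edge $i\to j$ unless $f_j$ is free of $y_i$. We assume that $\mathcal G$ is acyclic. An edge $i\to j$ is *linear with coefficient* $\beta$ if $f_j(y,x)-\beta y_i$ is free of $y_i$ for a constant $\beta\ne0$. It is *unmediated* if there is no other directed path from $i$ to $j$.

Every component of $X$ may enter every equation, so no valid IV is presumed. Confounding appears as dependence among the errors. A guiding example is

$$
\varepsilon_j=g_j(U)+\sigma_j(X)\varsigma_j, \tag{2}
$$

where $U,X,\varsigma_1,\dots,\varsigma_p$ are independent, $g_j(U)$ and $\varsigma_j$ are centered, and $\sigma_j>0$. The confounder $U$ may have any dimension. Our theorems do not assume (2).

## 3 Causal identification theory

Section 3.1 states the conditions and the main theorem. Sections 3.2 and 3.3 explain the two steps of the argument, and Section 3.4 adds higher moments.

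### 3.1 Identification conditions and main results

The first condition is that of Zou, Li and Lin (2026).

**Assumption 1.** $\operatorname{cov}(X,\varepsilon_i\varepsilon_j)=0$ whenever $i\neq j$.

Let $\mathcal L$ be the class of models satisfying Assumption 1 with $f(y,x)=V^Ty+W^Tx$, $\mathbb E\varepsilon=0$ and $\operatorname{cov}(X,\varepsilon)=0$. This is their linear model without the rank condition. For nonlinear models, write $\varphi_x(t)=\mathbb E(e^{\mathrm i t^T\varepsilon}\mid X=x)$.

**Assumption 2.**

(a) For each $x$ there are $c_x,C_x>0$ with $|\varphi_x(t)|\le C_x\exp(-c_x\|t\|^2)$ for all $t$.

(b) For each $x$ and $\tilde x$, $\sup_y\|f(y,x)-f(y,\tilde x)\|<\infty$.

Part (a) holds in (2) when the $\varsigma_j$ are nondegenerate Gaussians or finite mixtures of them, whatever the law of $U$. Part (b) permits arbitrary additive effects of $X$. It also lets $X$ reshape the mechanisms arbitrarily on any bounded region.

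Let $\mathcal N$ be the class of models (1) satisfying $\mathbb E(\varepsilon\mid X)=0$ and Assumptions 1 and 2. We call $f$ *identifiable* in a class if every model of that class with the same law of $(X,Y)$ has the same $f$. The remaining assumptions concern only the true model, not its competitors.

**Assumption 3.** For each $x$:

(a) for every $u\ne0$, the function $\tau\mapsto\varphi_x(\tau u)$ has unbounded support;

(b) if a linear combination of $F_1(\cdot,x),\dots,F_p(\cdot,x)$ has the form $a(y_{-i})y_i+b(y_{-i})$ for some $i$, then $a$ is a polynomial.

Part (a) holds if $\varphi_x$ has no zeros. It also holds if $\|\varepsilon\|$ has a finite conditional exponential moment, since $\varphi_x$ is then analytic. Part (b) covers the usual families of mechanisms.

**Proposition 1.** *Assumption 3(b) holds if each $f_j(\cdot,x)$ is a finite sum $\sum_m h_m(c_m^Ty)+r(y)$, where $h_m$ and $r$ are continuous and $\sup_y|r(y+u)-r(y)|<\infty$ for every $u$. In particular, it holds for all sums of Lipschitz, polynomial, continuous additive and bounded continuous functions.*

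Our heteroscedasticity condition involves the vectors $\eta_i=\operatorname{cov}(X,\varepsilon_i^2)\in\mathbb R^q$.

**Assumption 4.**

(a) $\eta_i\ne0$, unless every other vertex is an ancestor of $i$.

(b) $\eta_i$ and $\eta_j$ are linearly independent for every linear unmediated edge $i\to j$.

**Theorem 1.** *Suppose that the true model belongs to $\mathcal L$, or that it belongs to $\mathcal N$ and satisfies Assumption 3.*

*(i) Under Assumption 4, $f$ and $\mathcal G$ are identifiable in that class.*

*(ii) Conversely, if $f$ is identifiable in that class, then Assumption 4(a) holds, and every linear unmediated edge $i\to j$ with coefficient $\beta$ has either linearly independent $\eta_i,\eta_j$ or $\eta_j=-\beta^2\eta_i$.*

Linear independence of $\eta_1,\dots,\eta_p$ implies Assumption 4, and in $\mathcal L$ the function $f$ determines $(V,W)$. Hence part (i) contains Theorem 1 of Zou, Li and Lin (2026).

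If no edge has the cancellation $\eta_j=-\beta^2\eta_i$, Assumption 4 is necessary and sufficient. Cancellation is impossible, for instance, when some component of $X$ is positively correlated with every $\varepsilon_i^2$.

**Example 1.** Let $\mathcal G$ be the chain $1\to\cdots\to p$, and set $Y_0=0$. Let $X\in\{0,1\}$ and

$$
Y_j=Y_{j-1}+(1+X)\sin Y_{j-1}+3X+g_j(U)+(1+X)\varsigma_j ,
$$

with errors as in (2), standard normal $\varsigma_j$, and any $g(U)$ having an exponential moment. All $\eta_j$ equal the same positive number, and no edge is linear. One binary invalid instrument therefore identifies every mechanism in $\mathcal N$, including its linear part.

If the chain is linear instead, it suffices that $\eta_1,\eta_2,\dots$ alternate between two independent vectors of $\mathbb R^2$. For $p\ge3$, both the rank condition and pairwise nonproportionality then fail.

Each regularity condition in the nonlinear case is needed.

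**Proposition 2.** *Theorem 1(i) for $\mathcal N$ becomes false, even when $\eta_1,\dots,\eta_p$ are linearly independent, after any one of the following changes:*

*(i) replacing $\|t\|^2$ in Assumption 2(a) by $\|t\|^\alpha$, for any fixed $\alpha\in(0,2)$;*

*(ii) deleting Assumption 2(b);*

*(iii) deleting Assumption 3(a);*

*(iv) deleting Assumption 3(b).*

### 3.2 Identification up to a linear map

Assumption 1 supplies finitely many equations, which cannot alone determine unknown functions. We first show that only a matrix remains to be determined.

Call a continuous map $F:\mathbb R^p\to\mathbb R^p$ *triangular* if, in some ordering of the coordinates, each $y_k-F_k(y)$ depends only on the coordinates preceding $k$. Such a map is a homeomorphism. Call a random vector *Gaussian-smooth* if it has finite second moments and its characteristic function obeys the bound in Assumption 2(a). Call it *full-band* if its characteristic function has the property in Assumption 3(a).

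**Theorem 2.** *Let $F$ and $F'$ be triangular, possibly in different orderings, and let $F$ satisfy Assumption 3(b). If $F(Y)$ and $F'(Y)$ are Gaussian-smooth and $F(Y)$ is full-band, then $F'=AF+b$ for an invertible matrix $A$ and a vector $b$.*

The proof starts from the last variable $Y_j$ in the ordering of $F'$. This variable remains Gaussian-smooth, in a conditional sense, given all the others. That forces each component of $F$ to be affine in $y_j$, and an uncertainty principle forces the slopes to be constant. A linear operation then removes $y_j$ from $F$, which permits induction. The use of zero-free entire functions follows the classical argument of Cramér (1936).

Applying Theorem 2 conditionally on $X$ gives the reduction we need.

**Proposition 3.** *In the setting of Theorem 1, any model of the same class with the same law of $(X,Y)$ satisfies $F'(y,x)=AF(y,x)$ for one invertible matrix $A$ that does not depend on $x$.*

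### 3.3 Identification of causal order and effects

By Assumption 1, the matrices $D_\ell=\operatorname{cov}(X_\ell,\varepsilon\varepsilon^T)$ and $D'_\ell=AD_\ell A^T$ are diagonal. Put $B=A^{-1}$. The equations $D_\ell A^T=BD'_\ell$ read

$$
A_{rk}\,\eta_k=B_{kr}\,\eta'_r\qquad\text{for all }k,r. \tag{3}
$$

This is the standard joint diagonalization identity; compare Rothenhäusler et al. (2015) and Milunovich (2026). It says that a competing equation can combine only true equations with proportional variance responses.

Acyclicity makes this restriction local. Follow the competitor's causal order to the first equation that differs from the true one. The last two true equations that it combines must be joined by a linear unmediated edge, which Assumption 4(b) excludes.

Conversely, a linear unmediated edge with proportional responses can be reversed unless cancellation occurs. The construction is analogous to the covered edge reversals of Chickering (1995) and Rothenhäusler, Ernest and Bühlmann (2018).

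**Remark 1.** The exception in Theorem 1(ii) is real. Take $p=2$, a linear edge $1\to2$, and $\eta_2=-\beta^2\eta_1\ne0$. A competitor in the reverse order must have $F'_2=F_2+\beta F_1$, so $\eta'_2=0$. This is impossible because some $D_\ell$, and hence $D'_\ell$, is nonsingular. A competitor in the true order has $F'_1=F_1$, and (3) gives $A=I$. The model is thus identifiable although Assumption 4(b) fails.

### 3.4 Identification from higher-order moments

A single instrument cannot satisfy Assumption 4(b) at a linear unmediated edge. Higher cumulants can orient such edges, much as in independent component analysis (Comon, 1994).

Fix $m\ge3$. Restrict $\mathcal L$ and $\mathcal N$ to models with $\mathbb E\{(1+\|X\|)\|\varepsilon\|^m\}<\infty$ and, for $3\le s\le m$,

$$
\operatorname{cov}\{X,\operatorname{cum}(\varepsilon_{i_1},\dots,\varepsilon_{i_s}\mid X)\}=0\quad\text{unless } i_1=\dots=i_s. \tag{4}
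$$

Here $\operatorname{cum}(\cdot\mid X)$ is the conditional joint cumulant. Let $\eta_i^{(s)}$ be the covariance in (4) when all indices equal $i$. Call $i$ *strongly active* if some $\eta_i^{(s)}\ne0$. Call it *active* if it is strongly active or $\eta_i\ne0$.

**Theorem 3.** *In the restricted classes, Theorem 1(i) holds with Assumption 4 weakened as follows.*

*(a) Each vertex is active, unless every other vertex is its ancestor.*

*(b) For each linear unmediated edge $i\to j$, either $\eta_i,\eta_j$ are linearly independent, or both endpoints are active and at least one is strongly active.*

In model (2), the mixed conditional cumulants are those of $g(U)$, so (4) holds. Suppose that $X$ is binary, $\sigma_j(0)\ne\sigma_j(1)$, and each $\varsigma_j$ has a nonzero cumulant of some order between $3$ and $m$. Then every vertex is strongly active, and (a) and (b) hold for every DAG.

## 4 Estimation methodology

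Suppose that $X$ has a known finite support, and fix $K>0$. Let $\Theta_K$ consist of the models in $\mathcal N$ for which, for all $x$ and $\tilde x$, the map $f(\cdot,x)$ is $K$-Lipschitz and

$$
\begin{gathered}
\|f(0,x)\|\le K,\qquad \sup_y\|f(y,x)-f(y,\tilde x)\|\le K,\qquad \mathbb P(X=x)\ge 1/K,\\
|\varphi_x(t)|\le Ke^{-\|t\|^2/K},\qquad \mathbb E(\|\varepsilon\|^3\mid X=x)\le K.
\end{gathered}
$$

Given $n$ independent observations, choose a model in $\Theta_K$ whose law of $(X,Y)$ minimizes the Prokhorov distance to the empirical law, up to $1/n$. Let $\hat f$ be its mechanisms. Measure the strength of an edge by

$$
\delta_{ij}(f)=\max_x\sup_{y,t}\frac{|f_j(y+te_i,x)-f_j(y,x)|}{(1+\|y\|+|t|)^2}.
$$

**Proposition 4.** *Suppose that the true model lies in $\Theta_K$ and satisfies Assumptions 3(a) and 4. Then, almost surely, $\hat f\to f$ locally uniformly. If $\lambda>0$ is smaller than the strength of every true edge, then almost surely $\{(i,j):\delta_{ij}(\hat f)>\lambda\}$ is eventually the edge set of $\mathcal G$.*

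## 5 Discussion

Heteroscedasticity can identify a confounded causal system without linearity, valid instruments, or a number of instruments that grows with the graph. Gaussian smoothness reduces the unknown functions to one matrix, and acyclicity lets a few variance comparisons determine that matrix.

Two limitations remain. Theorem 1 does not decide identifiability in general when every violation of Assumption 4 is an exact cancellation. Also, Proposition 4 gives neither a convergence rate nor an efficient algorithm. The nonlinear argument uses high frequencies of the error law, so estimation may be severely ill-posed.

# Supplement

## S1 Preliminary lemmas

We use Beurling's theorem (Hörmander, 1991): if $R\in L^1(\mathbb R)$ has Fourier transform $\hat R(\sigma)=\int e^{-\mathrm i\sigma z}R(z)\,dz$ and

$$
\iint|R(z)\hat R(\sigma)|e^{|z\sigma|}\,dz\,d\sigma<\infty,
$$

then $R=0$ almost everywhere.

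Surjective affine maps preserve both Gaussian smoothness and the full-band property. Let $(S,\xi)\in\mathbb R^d\times\mathbb R$ be Gaussian-smooth, with characteristic function $\varphi$. By Fourier inversion, the complex measure $\mathbb E\{e^{\mathrm i\tau\xi}\mathbf 1(S\in\cdot)\}$ has the continuous integrable density

$$
r_\tau(s)=(2\pi)^{-d}\int e^{-\mathrm i\sigma^Ts}\varphi(\sigma,\tau)\,d\sigma. \tag{S1}
$$

We call $r_\tau$ the *partial transform* of $(S,\xi)$. The integral is entire in $s\in\mathbb C^d$, and

$$
|r_\tau(s)|\le C\exp\{-c\tau^2+\|\operatorname{Im}s\|^2/(4c)\}, \tag{S2}
$$

with $c,C$ independent of $\tau$.

If $\xi$ is full-band, fix a countable set $\mathcal T\subset(0,\infty)$, with infimum $0$ and supremum $\infty$, on which $\mathbb Ee^{\mathrm i\tau\xi}\ne0$. Since $\int r_\tau=\mathbb Ee^{\mathrm i\tau\xi}$, analyticity shows that $r_\tau\ne0$ almost everywhere on $\mathbb R^d$ for each $\tau\in\mathcal T$.

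**Lemma 1.** *Let $g:\mathbb R\to\mathbb R$ be continuous, and let $\mathcal T\subset(0,\infty)$ have infimum $0$ and supremum $\infty$. Suppose that for each $\tau\in\mathcal T$ there are entire functions $P_\tau\not\equiv0$ and $Q_\tau$ with*

$$
Q_\tau=e^{\mathrm i\tau g}P_\tau\ \text{ on }\mathbb R,\qquad |P_\tau(t)|+|Q_\tau(t)|\le C_\tau e^{\kappa|t|^2}\ \text{ on }\mathbb C,
$$

*where $\kappa>0$ does not depend on $\tau$. Then $g$ is affine.*

*Proof.* The meromorphic function $M_\tau=Q_\tau/P_\tau$ has modulus one on $\mathbb R$ outside a discrete set. It therefore has no real zero or pole, and it equals $e^{\mathrm i\tau g}$ on all of $\mathbb R$. Thus $\mathrm i\tau g$ is a continuous branch of $\log M_\tau$, and $g$ is real analytic.

The meromorphic function $\Lambda=(\tau M_\tau)^{-1}dM_\tau/dt$ equals $\mathrm i\,dg/dt$ on $\mathbb R$, so it does not depend on $\tau$. Any pole of $\Lambda$ is simple. Its residue $\rho\ne0$ satisfies $\tau\rho\in\mathbb Z$ for every $\tau\in\mathcal T$, which is impossible for small $\tau$. Hence $\Lambda$ is entire, $g$ extends to an entire function $\sum_n g_nt^n$, and $M_\tau=e^{\mathrm i\tau g}$ on $\mathbb C$.

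Write $\langle\cdot\rangle_R$ for the average over the circle $t=Re^{\mathrm i\theta}$. By Jensen's formula, $\langle\log|P_\tau|\rangle_R$ is bounded below for $R\ge1$. Consequently,

$$
\big\langle\,\big|\log|P_\tau|\big|\,\big\rangle_R=2\langle\log^+|P_\tau|\rangle_R-\langle\log|P_\tau|\rangle_R\le2\kappa R^2+O_\tau(1),
$$

and the same holds for $Q_\tau$. Now $\tau\operatorname{Im}g=\log|P_\tau|-\log|Q_\tau|$, and $g_nR^n=2\mathrm i\langle e^{-\mathrm in\theta}\operatorname{Im}g\rangle_R$ for $n\ge1$. Therefore

$$
|g_n|R^n\le 8\kappa R^2/\tau+O_\tau(1).
$$

Letting $R\to\infty$ gives $g_n=0$ for $n\ge3$ and $|g_2|\le8\kappa/\tau$. Letting $\tau\to\infty$ gives $g_2=0$. ∎

**Lemma 2.** *Let $h$ be continuous and $\xi$ full-band. If $(S,\xi)$ and $(S,\xi+h(S))$ are Gaussian-smooth, then $h$ is affine.*

*Proof.* The two partial transforms are $r_\tau$ and $e^{\mathrm i\tau h}r_\tau$. Almost every point $s_0$ has $r_\tau(s_0)\ne0$ for all $\tau\in\mathcal T$. By (S2) and Lemma 1, $h$ is affine on every line through such a point. By continuity it is affine on every line, and hence affine. ∎

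Say that a real random variable $T$ is *smooth given* $Z$ if there are $c>0$ and an integrable variable $\Gamma(Z)$ such that, for each $\sigma$,

$$
|\mathbb E(e^{\mathrm i\sigma T}\mid Z)|\le\Gamma(Z)e^{-c\sigma^2}\quad\text{almost surely}.
$$

This property is preserved when a function of $Z$ is added to $T$. By the tower property, it is also preserved when $Z$ is replaced by a function of $Z$.

**Lemma 3.** *If $(T,Z)\in\mathbb R\times\mathbb R^d$ is Gaussian-smooth and $d\ge1$, then $T$ is smooth given $Z$.*

*Proof.* Let $r_\sigma$ be the partial transform of $(Z,T)$, so that $r_0$ is the density of $Z$. Put $\delta=1/(d+1)$. By (S2),

$$
|\mathbb E(e^{\mathrm i\sigma T}\mid Z)|\le\min\{1,Ce^{-c\sigma^2}/r_0(Z)\}\le C^\delta r_0(Z)^{-\delta}e^{-c\delta\sigma^2}.
$$

Hölder's inequality gives

$$
\mathbb E\,r_0(Z)^{-\delta}=\int r_0^{1-\delta}\le\{\mathbb E(1+\|Z\|^2)\}^{1-\delta}\Big\{\int(1+\|z\|^2)^{-d}dz\Big\}^{\delta}<\infty.\qquad∎
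$$

**Lemma 4.** *Let $(T,Z,\xi)\in\mathbb R\times\mathbb R^d\times\mathbb R$ be Gaussian-smooth, with $d\ge0$ and $\xi$ full-band. Let $h$ be continuous, and suppose that $T$ is smooth given $(Z,\xi+h(T,Z))$. Then:*

*(i) $h(t,z)=a(z)t+b(z)$ for continuous functions $a,b$;*

*(ii) if $a$ is a polynomial on every line parallel to the $z_m$-axis, then $a$ is free of $z_m$.*

*Proof.* If $d=0$, omit $z$ below. Let $r_\tau(t,z)$ be the partial transform of $((T,Z),\xi)$, and put $\xi^*=\xi+h(T,Z)$. Conditioning on $(Z,\xi^*)$ shows that, for every Borel set $E$,

$$
\big|\mathbb E\{e^{\mathrm i\sigma T+\mathrm i\tau\xi^*}\mathbf 1(Z\in E)\}\big|\le e^{-c\sigma^2}\,\mathbb E\{\Gamma\,\mathbf 1(Z\in E)\}=e^{-c\sigma^2}\int_E w(z)\,dz,
$$

where $w\in L^1(\mathbb R^d)$ because $Z$ has a density. Comparing densities, we obtain, for almost every $z$,

$$
\Big|\int e^{\mathrm i\sigma t}e^{\mathrm i\tau h(t,z)}r_\tau(t,z)\,dt\Big|\le w(z)e^{-c\sigma^2}. \tag{S3}
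$$

One null set serves for all $\tau\in\mathcal T$ and all rational $\sigma$. Enlarge it so that, outside it, $w(z)$ is finite and each $r_\tau(\cdot,z)$ is integrable and not identically zero. Then (S3) holds for all real $\sigma$ by continuity.

For such $z$, Fourier inversion extends $e^{\mathrm i\tau h(\cdot,z)}r_\tau(\cdot,z)$ to an entire function bounded by $Cw(z)e^{|t|^2/(4c)}$. By (S2) and Lemma 1, $h(\cdot,z)$ is affine. Continuity of $h$ extends this to all $z$ and proves (i).

For (ii), let $R_\tau$ be the partial transform of $(Z,\xi)$. It equals $\int r_\tau(t,\cdot)\,dt$ almost everywhere. Taking $\sigma=-\tau a(z)$ in (S3) gives

$$
|R_\tau(z)|\le w(z)\exp\{-c\tau^2a(z)^2\}\quad\text{almost everywhere},\qquad\tau\in\mathcal T. \tag{S4}
$$

Suppose that $a$ depends on $z_m$. The lines parallel to that axis on which $a$ is nonconstant form a nonempty open family. By Fubini's theorem, we can choose one on which $w$ is integrable and, for every $\tau\in\mathcal T$, (S4) holds almost everywhere and $R_\tau\not\equiv0$.

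On this line $a$ is a nonconstant polynomial, so $a^2\ge\delta z_m^2-C$ for some $\delta>0$. The restriction $R$ of $R_\tau$ to the line therefore satisfies

$$
\int|R(z_m)|e^{c\delta\tau^2z_m^2}\,dz_m<\infty.
$$

Integrating out the other frequencies in (S1) shows that $|\hat R(\sigma)|\le Ce^{-c_0\sigma^2}$, with $c_0>0$ independent of $\tau$. Choose $\tau\in\mathcal T$ with $c\delta\tau^2\ge1/(2c_0)$. Since $|z_m\sigma|\le z_m^2/(2c_0)+c_0\sigma^2/2$, Beurling's theorem gives $R=0$, a contradiction. ∎

## S2 Proofs for Section 3

Theorem 1 is proved after the reduction on which it rests. The counterexamples come last.

### S2.1 Proof of Proposition 1

Functions of the stated form make up a vector space. It contains all polynomials, since these are linear combinations of powers of linear forms. It thus contains every linear combination of the $F_j(\cdot,x)$.

Suppose that $\sum_{m=1}^N h_m(c_m^Ty)+r(y)=a(y_{-i})y_i+b(y_{-i})$. Then $a$ is continuous. Absorb into $b$ all terms whose $c_m$ has zero $i$th entry. By adding a zero term, we may assume $N\ge1$.

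Given $v\in\mathbb R^{p-1}$, choose $u_m$ with $(u_m)_{-i}=v$ and $c_m^Tu_m=0$. Apply $\Delta_{u_1}\cdots\Delta_{u_N}$ to both sides, where $\Delta_ug=g(\cdot+u)-g$. The left side becomes bounded. The right side becomes $(\Delta_v^Na)(y_{-i})\,y_i$ plus a function of $y_{-i}$. Hence $\Delta_v^Na=0$ for every $v$.

Every mollification of $a$ then has vanishing $N$th directional derivatives, so it is a polynomial of degree less than $N$. So is the locally uniform limit $a$. ∎

### S2.2 Proof of Theorem 2

We use induction on $p$. For $p=1$, both maps are translations. Let $p\ge2$, and write $F_k=y_k-f_k$ and $F'_k=y_k-f'_k$. Label the coordinates so that $F$ is triangular in the order $1,\dots,p$, and let $j$ be last in the ordering of $F'$.

The map $F'_{-j}$ is a homeomorphism of $y_{-j}$, and $Y_j=F'_j(Y)+f'_j(Y_{-j})$. By Lemma 3, $Y_j$ is smooth given $Y_{-j}$.

**Step 1: for each $k\ne j$, there is a constant $v_k$ such that $H_k=F_k+v_kF_j$ is free of $y_j$.**

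For $k<j$, take $v_k=0$. Let $k>j$, and suppose that the claim holds on $I=\{l<k:l\ne j\}$. Then $H_I$ is a triangular map of $y_I$ in the natural order. Thus

$$
(y_1,\dots,y_{k-1})\mapsto(t,z)=(F_j(y),H_I(y_I))
$$

is a homeomorphism, and $f_k(y)=h(t,z)$ for a continuous $h$.

Set $T=F_j(Y)$, $Z=H_I(Y_I)$ and $\xi=F_k(Y)$. The vector $(T,Z,\xi)$ is a surjective linear image of $F(Y)$, so it is Gaussian-smooth and full-band. Moreover, $\xi+h(T,Z)=Y_k$. Both $T-Y_j$ and $(Z,Y_k)$ are functions of $Y_{-j}$, so $T$ is smooth given $(Z,Y_k)$. Lemma 4(i) yields

$$
f_k(y)=a(H_I(y_I))\,F_j(y)+b(H_I(y_I)).
$$

Hence $F_k$ is affine in $y_j$, and Assumption 3(b) shows that $\pi=a\circ H_I$ is a polynomial.

Suppose that $\pi$ is nonconstant, and let $m$ be the largest index on which it depends. Move $z$ parallel to the $z_m$-axis and put $y_I=H_I^{-1}(z)$. The coordinates $y_l$ with $l<m$ stay fixed, while $y_m$ equals $z_m$ plus a constant. Thus $a$ is a polynomial on each such line and is nonconstant on at least one. This contradicts Lemma 4(ii). So $\pi$ is constant, and $v_k=\pi$ proves the claim.

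**Step 2: elimination of $y_j$.**

The map $H=(H_k)_{k\ne j}$ is triangular on $\mathbb R^{p-1}$. Its components are linear combinations of those of $F$, so it satisfies Assumption 3(b). The vector $H(Y_{-j})$ is Gaussian-smooth and full-band, and $F'_{-j}(Y_{-j})$ is Gaussian-smooth. By the induction hypothesis,

$$
F'_{-j}=A_0H+b_0,\qquad A_0\text{ invertible}.
$$

**Step 3: the last equation.**

The difference $F'_j-F_j$ is free of $y_j$, so it equals $h_0\circ H$ for a continuous $h_0$. Put $S=H(Y_{-j})$ and $\xi=F_j(Y)$. Then $(S,\xi)$ and $(S,\xi+h_0(S))$ are invertible affine images of $F(Y)$ and $F'(Y)$, respectively. Lemma 2 shows that $h_0$ is affine.

Therefore $F'=AF+b$. The matrix $A$ is invertible because $F'$ is onto. ∎

### S2.3 Proof of Proposition 3

Both models give the same law of $(X,Y)$, so we may take $\varepsilon'=F'(Y,X)$ on the same probability space.

In $\mathcal L$, put $A=(I-V'^T)(I-V^T)^{-1}$. Then $F'-AF=Mx$ for some matrix $M$. The vector $MX=\varepsilon'-A\varepsilon$ is uncorrelated with $X$, so $M=0$.

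In $\mathcal N$, apply Theorem 2 under the conditional law of $Y$ given $X=x$. This gives $F'(\cdot,x)=A_xF(\cdot,x)+b_x$. Both errors have conditional mean zero, so $b_x=0$. For any two values $x,\tilde x$,

$$
(A_x-A_{\tilde x})F(\cdot,x)=F'(\cdot,x)-F'(\cdot,\tilde x)-A_{\tilde x}\{F(\cdot,x)-F(\cdot,\tilde x)\}.
$$

The right side is bounded by Assumption 2(b). Since $F(\cdot,x)$ is onto, $A_x=A_{\tilde x}$. ∎

### S2.4 Proof of Theorem 1

**(i)** Take a competing model with graph $\mathcal G'$. Let $F'=AF$ as in Proposition 3, and put $B=A^{-1}$. We show, along a topological order of $\mathcal G'$, that each row $r$ of $A$ equals $e_r^T$.

Suppose that this holds on the set $S$ of predecessors of $r$. For $k\in S$, the function $F_k=F'_k$ involves only $y_S$ and $x$. Hence $S$ contains all $\mathcal G$-ancestors of its elements. Fix a topological order of $\mathcal G$ that lists $S$ first, and let $J=\{k:A_{rk}\ne0\}$, which is nonempty.

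Let $k\in S$. Row $k$ of $B$ is also $e_k^T$, so $B_{kr}=0$. Since $r$ is not an ancestor of $k$, Assumption 4(a) gives $\eta_k\ne0$. By (3), $A_{rk}=0$. Thus $J\cap S=\emptyset$.

Let $l$ be the last element of $J$. Then $F'_r=\sum_{k\in J}A_{rk}F_k$ equals $A_{rl}y_l$ plus a function free of $y_l$. On the other hand, $F'_r=y_r-f'_r(y_S,x)$. As $l\notin S$, we get $l=r$ and $A_{rr}=1$.

Suppose that $J\ne\{r\}$, and let $i$ be the last element of $J\setminus\{r\}$. Then

$$
f_r(y,x)=f'_r(y_S,x)+\sum_{k\in J\setminus\{r\}}A_{rk}F_k(y,x).
$$

The right side is $A_{ri}y_i$ plus a function of $x$ and the coordinates preceding $i$. So $i\to r$ is linear, and $i$ is the last parent of $r$. Any other directed path from $i$ to $r$ would pass through a later parent, so the edge is unmediated.

By (3), both $\eta_i$ and $\eta_r$ are multiples of $\eta'_r$. This contradicts Assumption 4(b). Hence $J=\{r\}$, completing the induction. We conclude that $A=I$, $f'=f$ and $\mathcal G'=\mathcal G$.

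**(ii)** Replacing $F$ by $AF$, with $A$ invertible, preserves every requirement of $\mathcal L$ and $\mathcal N$ except possibly triangularity and Assumption 1. It suffices to find $A\ne I$ that preserves these two as well.

Suppose that Assumption 4(a) fails. Then $\eta_i=0$ for some $i$, and some $j\ne i$ is not an ancestor of $i$. Choose a topological order with $i$ before $j$. Set $F'_j=F_j+F_i$ and keep the other components. This map is triangular in the same order. The only cross-moment that could be nonzero is $\operatorname{cov}(X,\varepsilon'_i\varepsilon'_j)=\eta_i=0$. So $f$ is not identifiable.

Now suppose that Assumption 4(a) holds, and let $i\to j$ be a linear unmediated edge with dependent $\eta_i,\eta_j$. Then $\eta_i\ne0$ and $\eta_j=\lambda\eta_i$ for some $\lambda$. Assume $\lambda\ne-\beta^2$.

No ancestor of $j$ other than $i$ descends from $i$, so some topological order places $j$ immediately after $i$. Put

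$$
F'_j=F_j+\beta F_i,\qquad F'_i=F_i-\gamma F'_j,\qquad\gamma=\frac{\beta}{\lambda+\beta^2},
$$

and keep the other components. Since $F'_j$ is free of $y_i$, this map is triangular in the order with $i$ and $j$ exchanged. Moreover,

$$
\operatorname{cov}(X,\varepsilon'_i\varepsilon'_j)=\beta\eta_i-\gamma(\lambda+\beta^2)\eta_i=0,
$$

and the other cross-moments remain zero. This equivalent model contains the edge $j\to i$. ∎

### S2.5 Proof of Theorem 3

Proposition 3 gives $\varepsilon'=A\varepsilon$. By (4) and multilinearity of cumulants,

$$
\sum_kA_{i_1k}\cdots A_{i_sk}\,\eta_k^{(s)}=\mathbf 1(i_1=\dots=i_s)\,\eta_{i_1}^{\prime(s)}.
$$

Set $i_3=\dots=i_s=r$ and apply $B=A^{-1}$ in the first two indices. This yields

$$
\mathbf 1(k=l)\,A_{rk}^{s-2}\,\eta_k^{(s)}=B_{kr}B_{lr}\,\eta_r^{\prime(s)}\qquad\text{for all }k,l,r. \tag{S5}
$$

Let $k\in J$, in the notation of Section S2.4. If $k$ is active, then $B_{kr}\ne0$, by (3) or by (S5) with $l=k$. If $k$ is strongly active, then $B_{kr}\eta_r^{\prime(s)}\ne0$ for some $s$, and (S5) gives $B_{lr}=0$ for every $l\ne k$. Thus $J$ cannot contain a strongly active vertex together with another active vertex.

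Section S2.4 used Assumption 4 twice in proving (i). The first use gave $J\cap S=\emptyset$. This still holds, because each $k\in S$ is active and has $B_{kr}=0$. The second excluded a linear unmediated edge with both endpoints in $J$. Condition (b) still excludes it, by (3) and the preceding paragraph. ∎

### S2.6 Proof of Proposition 2

In each example, $q=p$ and $X$ is uniform on $\{0,e_1,\dots,e_p\}$. The errors are conditionally centered and conditionally uncorrelated, so Assumption 1 holds. Every function of $X$ is affine. Hence $\eta_1,\dots,\eta_p$ are linearly independent exactly when the $p+1$ vectors of conditional variances are affinely independent.

**Parts (i) and (iii).** Let $p=2$ and $s_j=1+X_j$. Let $k\ge0$ be a nonzero even Schwartz function. Then $\psi=(k*k)/(k*k)(0)$ is the characteristic function of a symmetric variable $\zeta$ whose density is proportional to $\hat k^2$. With $N$ standard normal and $X,N,\zeta$ independent, put

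$$
Y_1=\varepsilon_1=\sqrt{s_1}\,N,\qquad Y_2=\varepsilon_2=\sqrt{s_2}\,\zeta.
$$

This model has no edge. A competitor with the edge $1\to2$ is

$$
f'_1=0,\qquad f'_2=s_1-y_1^2,\qquad\varepsilon'=(\varepsilon_1,\ \varepsilon_2+\varepsilon_1^2-s_1).
$$

The conditional variances are $(s_1,s_2\operatorname{var}\zeta)$ and $(s_1,s_2\operatorname{var}\zeta+2s_1^2)$. Both models therefore have linearly independent variance responses and satisfy Assumptions 1, 2(b) and 3(b). A Gaussian integral gives

$$
|\varphi'_x(\sigma,\tau)|=\psi(\sqrt{s_2}\,\tau)\,(1+4s_1^2\tau^2)^{-1/4}\exp\Big\{-\frac{s_1\sigma^2}{2(1+4s_1^2\tau^2)}\Big\}.
$$

If $k$ has compact support, both models satisfy Assumption 2(a). This proves (iii).

Instead take $k(\tau)=e^{-\tau^n}$ with $n\ge2$ even. Then $0<\psi(\tau)\le Ce^{-(\tau/2)^n}$, and the first model satisfies Assumptions 1–4. Put $\alpha_n=2n/(n+2)$. Distinguishing whether $1+\tau^2\le|\sigma|^{2-\alpha_n}$ shows that

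$$
\frac{\sigma^2}{1+\tau^2}+(1+\tau^2)^{n/2}\ge|\sigma|^{\alpha_n}.
$$

Thus $|\varphi'_x(t)|\le Ce^{-c\|t\|^{\alpha_n}}$. Since $\alpha_n\to2$, this proves (i).

**Part (ii).** Let $Y_1=\varepsilon_1$ and $Y_2=Y_1+\varepsilon_2$, with conditionally independent $\varepsilon_j\sim N(0,s_j)$. The reversed model $f'_2=0$, $f'_1=s_1y_2/(s_1+s_2)$ also has conditionally independent, centered Gaussian errors.

**Part (iv).** Let $p=4$. For $z\in\mathbb R$, put $\theta(z)=(\cos z,\sqrt2\sin z,\sqrt2)^T$. Let $R(z)$ be the rotation of $\mathbb R^3$ about $\theta(z)$ through the angle $\omega(z)\in(0,\pi)$ defined by

$$
1-\cos\omega(z)=\frac{3+\sin^2z}{4(1+\sin^2z)}.
$$

The formula $1-R_{ii}=(1-\cos\omega)(1-\theta_i^2/\|\theta\|^2)$ gives $R_{11}=1/2$ and $R_{33}=3/4$. The lower right $2\times2$ minor of a rotation equals $R_{11}$.

With $M=\operatorname{diag}(1/2,3/2,4/3)$, all trailing principal minors of $MR(z)$ therefore equal one. Hence $MR(z)=B_+(z)B_-(z)$, where $B_+$ is unit upper triangular, $B_-$ is unit lower triangular, and both are continuous in $z$. Define triangular maps on $\mathbb R\times\mathbb R^3$ by

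$$
F(z,y)=(z,B_-(z)^{-1}y),\qquad F'(z,y)=(z,B_+(z)y).
$$

Then $F'\circ F^{-1}(z,u)=(z,MR(z)u)$.

The two graphs differ. Indeed, if $B_-(z)=I$, then $R(z)$ would be triangular and orthogonal, contradicting $R_{33}=3/4$. So among the last three vertices, $F$ has an edge from a lower to a higher index, while $F'$ has none.

Let $g_t$ be the density of the equal mixture of $N(\pi/2,t)$ and $N(-\pi/2,t)$. At the five values of $X$, give $\varepsilon=(Z,u)$ the densities proportional to

$$
g_t(z)\,e^{-\|u\|^2/(2s)}\{1+\kappa(\theta(z)^Tu)^2\},
$$

with $(t,s,\kappa)=(1,1,0),(2,1,0),(1,2,0),(1,1,1),(2,1,1)$. Put $Y=F^{-1}(\varepsilon)$. These densities are invariant under $(z,u)\mapsto(z,R(z)u)$. Thus $\varepsilon'=F'(Y)$ has the same conditional law as $(Z,Mu)$.

Each density is a finite sum of Gaussian densities multiplied by polynomials and trigonometric polynomials. Assumptions 2(a) and 3(a) follow for both models, and 2(b) is trivial. The means and off-diagonal covariances vanish by symmetry and because $\int g_t(z)\cos z\,dz=0$.

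Finally, subtract the first variance vector from the other four. The first two differences are $(1,0,0,0)$ and $(0,1,1,1)$. In the remaining two, the last three entries are positive multiples of $(\gamma_t,2-2\gamma_t,2)$ for $t=1,2$, where

$$
\gamma_t=\int g_t(z)\cos^2z\,dz=\frac{1-e^{-2t}}2.
$$

Together with $(1,1,1)$, these two vectors have determinant $\pm4(\gamma_2-\gamma_1)\ne0$. The variance responses are thus linearly independent in both models, proving (iv). ∎

## S3 Proof for Section 4

*Proof of Proposition 4.* Give $\Theta_K$ the topology of locally uniform convergence of $f$ and weak convergence of the law of $(X,\varepsilon)$. Every sequence has a subsequence with a common topological order. By the theorems of Arzelà–Ascoli and Prokhorov, a further subsequence converges.

The defining bounds pass to the limit. The third-moment bound gives uniform integrability, so $\mathbb E(\varepsilon\mid X)=0$ and Assumption 1 pass to the limit as well. Thus $\Theta_K$ is compact.

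Along such a subsequence, recursive substitution shows that the inverse residual maps converge locally uniformly. The law of $(X,Y)$ is therefore continuous on $\Theta_K$.

Almost surely, the empirical law converges weakly to the true law. By the triangle inequality, so does the fitted law. Every limit point of the fitted models is thus observationally equivalent to the truth. Proposition 1 supplies Assumption 3(b), so Theorem 1 shows that its mechanisms equal $f$. Compactness gives $\hat f\to f$.

The ratio defining $\delta_{ij}$ is at most $K/(1+\|y\|+|t|)$. Hence $\delta_{ij}$ is continuous on $\Theta_K$. It is positive exactly on the edges, which proves the last assertion. ∎
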